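# A tight time–separation trade-off for consistent biclustering of nonnegative data into two biclusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unsupervised biclustering model of Trapp, Prokopyev and Busygin requires every sample and feature to be expressed, on average, at least $1+t$ times more strongly in its own bicluster than in any other. We determine how much this separation helps an algorithm when the data are nonnegative and there are no outliers. If an $m\times n$ matrix has two biclusters with separation $t>0$, then some consistent biclustering with two biclusters can be found in expected time $2^{O(\min\{m,n\}/t)}$ times a polynomial. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor for square matrices and $1\le t=o(n/\log n)$. The threshold for polynomial time is therefore $t=\Theta(n/\log n)$. For three or more biclusters the problem is $NP$-hard even when $t$ is an arbitrary fixed power of $\min\{m,n\}$.

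*Keywords: unsupervised biclustering, parameter of separation, computational complexity, randomized algorithms*

## 1 Introduction

Consider a data matrix $A=(a_{ij})_{m\times n}$ whose rows are features and whose columns are samples. We study simultaneous partitions of its rows and columns.

**Definition 1** *For $r\ge2$, an $r$-biclustering $\mathcal B=((\mathcal S_1,\mathcal F_1),\dots,(\mathcal S_r,\mathcal F_r))$ consists of a partition of the columns into nonempty sets $\mathcal S_k$ and a partition of the rows into nonempty sets $\mathcal F_k$.*

A biclustering is *consistent* if every row and column has a strictly larger average in its own bicluster than in any other [4]. Trapp, Prokopyev and Busygin [14] strengthen these inequalities by a factor $1+t$, where $t$ is the *parameter of separation*. They search for such biclusterings by fractional 0–1 programming and by two heuristics.

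One expects a strongly separated pattern to be easy to detect. We ask how strong the separation must be before any algorithm can exploit it. To make the task as easy as possible, we promise that a biclustering with parameter $t$ exists and accept *any* consistent biclustering with the same number of biclusters as the answer. For nonnegative matrices without outliers we prove the following.

- For two biclusters, expected time $\exp(11\min\{m,n\}/t)$ times a polynomial suffices (Theorem 3). Microarray data have few samples and many features, and the number of features then enters only the polynomial.
- Under the randomized Exponential Time Hypothesis, time $2^{\Omega(n/t)}$ is necessary for $n\times n$ matrices and $1\le t=o(n/\log n)$, under mild regularity conditions on $t$. For $t=n^{1-\epsilon}$ the problem is $NP$-hard (Theorem 1).
- For every fixed $r\ge3$ and $C$, the problem is $NP$-hard with separation factor $\min\{m,n\}^C$ (Theorem 2). Thus the first result does not extend to three biclusters unless $NP=RP$.

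Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 proves the lower bounds, including an unconditional one for the reassignment procedure of [14]. Section 5 gives the matching algorithm, and Section 6 lists open questions.

## 2 Related Work

Consistent biclustering was introduced by Busygin, Prokopyev and Pardalos [4]. Additive and multiplicative margins were studied in [13], and a further heuristic appears in [12]. Kundakcioglu and Pardalos [11] proved that supervised feature selection is $NP$-hard, also with margins. Theorem 2 of [14] establishes $NP$-completeness of finding a large consistent submatrix that respects a prescribed partial classification. These hardness results involve both prescribed labels and the deletion of data. Ours involve neither, and they hold with a large gap in the separation.

Conditions on average similarity have also been studied for ordinary clustering. Balcan, Blum and Vempala [1] use an additive margin. Daniely, Linial and Saks [5] use a multiplicative margin in metric spaces and obtain polynomial algorithms for constant margins when all clusters have linear size. We assume neither a triangle inequality nor balanced clusters.

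Bonnet, Lampis and Paschos [3] prove trade-offs between running time and approximation ratio, including a lower bound of the form $2^{\Omega(n/\gamma)}$ for $\gamma$-approximating the longest induced path. As in their work and in Halldórsson's [8], our first reduction creates a gap by replicating part of the instance. The analysis of our algorithm follows the familiar scheme of extending a partial solution at random and bounding the probability that no choice is wrong [2, 6].

## 3 Consistent Biclustering and Separation

Throughout, $A$ is rational and nonnegative and has no zero row or column. The centroids of a biclustering are

$$c_{ik}=\frac1{|\mathcal S_k|}\sum_{j\in\mathcal S_k}a_{ij},\qquad d_{jk}=\frac1{|\mathcal F_k|}\sum_{i\in\mathcal F_k}a_{ij}.$$

**Definition 2** *The ratio of a row $i\in\mathcal F_k$ is $c_{ik}/\max_{\ell\ne k}c_{i\ell}$, and the ratio of a column $j\in\mathcal S_k$ is $d_{jk}/\max_{\ell\ne k}d_{j\ell}$. A zero denominator gives ratio $\infty$. Let $\sigma(\mathcal B)$ be the smallest ratio of a row or column, and let $\sigma_r(A)$ be the maximum of $\sigma(\mathcal B)$ over all $r$-biclusterings.*

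Thus $\mathcal B$ is consistent exactly when $\sigma(\mathcal B)>1$. It satisfies constraints (19)–(20) of [14] exactly when $\sigma(\mathcal B)\ge1+t$.

Nonnegativity is needed for $t$ to carry information. Subtracting a large constant from all entries preserves consistency and makes every centroid negative. A consistent biclustering then satisfies those constraints for every $t\ge0$.

Extreme separation is easy to exploit for any $r$.

**Proposition 1** *If $\sigma_r(A)\ge\max\{m,n\}^2$, then a consistent $r$-biclustering can be found in polynomial time.*

**Proof.** Join row $i$ to column $j$ if $a_{ij}$ is at least the mean of its row or at least the mean of its column. This graph has no isolated vertex. In the promised biclustering, if $i\in\mathcal F_k$ and $j\in\mathcal S_\ell$ with $k\neq\ell$, then $a_{ij}\le|\mathcal S_\ell|c_{i\ell}<c_{ik}/n$. This is at most the mean of row $i$, and the same argument applies to column $j$. Hence no edge joins different biclusters, and there are at least $r$ components.

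Distribute the components among $r$ nonempty groups. For each row or column, all entries outside its group are below its mean. Its own centroid therefore exceeds its mean, and all its other centroids are smaller. ■

## 4 Computational Complexity

We consider the following promise problem, for fixed $r$.

**Instance**: A matrix $A$ and a number $t>0$ such that either $\sigma_r(A)\ge1+t$ or $\sigma_r(A)\le1$.
**Question**: Does $A$ have a consistent $r$-biclustering?

We call it GAP-CB$_r$. An algorithm for the search problem of Section 1 also solves GAP-CB$_r$, because its output can be checked.

The *randomized Exponential Time Hypothesis* (rETH) asserts that, for some constant $c'>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{c'v})$. By the sparsification lemma [10], it implies that for some $c>0$ no such algorithm runs in time $O(2^{cN})$, where $N$ counts variables and clauses together.

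### 4.1 The Construction

We reduce from **Set Splitting** [7], restricted as follows.

**Instance**: A list $E$ of subsets of $U$, each of size two to four, whose union is $U$.
**Question**: Can $U$ be colored red and blue so that every member of $E$ contains both colors?

A 3-SAT formula gives an equivalent instance with $|U|\le2N+1$ and $|E|=N$. The elements are the literals and a symbol $\bot$. The sets are the pairs $\{x,\bar x\}$ and the clauses with $\bot$ added. The color of $\bot$ stands for "false".

Fix integers $\Delta\ge4$, $z\ge0$ and $L\geq 1$. By repeating sets, assume $|E|=\Delta^g$ with $g\ge1$. We build a symmetric $n\times n$ matrix whose indices are divided into levels $V_0,\dots,V_{2g+1}$ and a set $Z$.

- $V_1,\dots,V_{2g}$ are the levels of a tree, and $V_1$ contains only the root. A vertex of odd level has $\Delta$ children. A vertex of even level less than $2g$ has one child. The vertices of $V_{2g}$ are identified with the members of $E$.
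- $V_{2g+1}=U$. The children of $e\in E$ are its elements. The only child of $u\in U$ is $u$ itself.
- $V_0$ contains $L$ indices, each having the root as its only child.
- $Z$ contains $z$ isolated indices.

If $v\in V_d$ and $w$ is a child of $v$, set $a_{vw}=a_{wv}=n^d$. Set $a_{vv}=1$ for $v\in Z$, and let all other entries be zero. The number of indices outside $V_0$ is

$$K=n-L=|U|+z+\frac{(\Delta+1)(\Delta^g-1)}{\Delta-1}. \tag{1}$$

**Lemma 1** *Suppose $L\ge(\Delta+1)K$.*

*(a) If $E$ can be split, then $\sigma_{z+2}(A)\ge L/(3K)$.*

*(b) Otherwise, every consistent biclustering places all rows and columns outside $Z$ in one bicluster. In particular, it has at most $z+1$ biclusters.*

**Proof.** (a) Among the levels $0,\dots,2g$, put the even rows and odd columns in bicluster 1, and the odd rows and even columns in bicluster 2. Put the row and column of each red element in bicluster 1, and those of each blue element in bicluster 2. Each isolated index forms its own bicluster. Then $|\mathcal S_1|\le K$ and $|\mathcal S_2|\ge L$.

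Write $W=n^{2g}$. Only two kinds of rows have nonzero entries outside their bicluster. A row $e\in E$ has at least one red and at most three blue elements, so $c_{e1}\ge W/K$ and $c_{e2}\le3W/L$. A red row $u$ has $c_{u1}\ge nW/K$ and $c_{u2}\le nW/L$. Thus every row has ratio at least $L/(3K)$. The columns follow by exchanging the two colors and the first two biclusters.

(b) Take a consistent biclustering. We make two observations, each of which also holds with rows and columns exchanged.

*First, every row $v\notin Z$ shares its bicluster with the column of at least one of its children.* Let $v\in V_d$. Its average is at least $n^{d-1}$ on a column cluster containing a child, and at most $n^{d-1}$ on any other column cluster. Consistency gives the claim.

In particular, the row and column of each $u\in U$ lie together. All rows of $V_0$ lie in the bicluster $P$ of the root column, and all columns of $V_0$ lie in the bicluster $Q$ of the root row. Hence $|\mathcal F_P|\ge L$, and every other row cluster has at most $K$ rows.

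*Second, if $v\in V_d$ with $d\ge1$ and column $v$ lies in $P$, then the rows of all its children lie in $P$.* The sum of column $v$ is at most $\Delta n^d+n\cdot n^{d-1}$. Therefore

$$d_{vP}\le\frac{(\Delta+1)n^d}{L}\le\frac{n^d}{K}.$$

A child row in another cluster would make the average on that cluster at least $n^d/K$, contradicting consistency. In the transposed statement, $Q$ takes the place of $P$.

Start at the root column and apply the second and first observations alternately. Since even tree vertices below level $2g$ have a single child, we find that every row $e\in E$ lies in $P$. Thus every set contains an element in $P$. Symmetrically, every set contains an element in $Q$. If $P\ne Q$, coloring the elements in $P$ red and the others blue splits $E$.

Consequently $P=Q$, so both the row and the column of the root lie in $P$. By the second observation and its transpose, this property passes to all descendants of the root. Together with $V_0$, these account for all indices outside $Z$. ■

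### 4.2 Lower Bounds in Terms of the Separation

**Theorem 1** *Fix $r\ge2$, and restrict GAP-CB$_r$ to symmetric $n\times n$ matrices of nonnegative integers.*

*(i) Assume rETH. There is an absolute constant $\delta>0$ with the following property. Let $t(n)=o(n/\log n)$ be a nondecreasing positive integer function computable in time polynomial in $n$. Then no bounded-error algorithm solves the problem with $t=t(n)$ in time $2^{\delta n/t(n)}$ times a polynomial in the input length.*

*(ii) For every fixed $0<\epsilon<1$, the problem with $t=n^{1-\epsilon}$ is $NP$-hard, even with entries in $\{0,1,n,n^2,n^3\}$.*

**Proof.** Set $z=r-2$. By Lemma 1, it suffices to arrange that $L\ge(\Delta+1)K$ and $L/(3K)\ge1+t$.

(i) Start from a formula of size $N$. Take $\Delta=4$ and pad $E$ to at most $4N$ sets. By (1), $K\le9N$ for large $N$. Let $n$ be the least integer with $n/t(n)\ge12K$, and put $L=n-K$. Then $L\ge n/2\ge6K$ and

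$$\frac L{3K}\ge\frac n{6K}\ge2t(n)\ge1+t(n).$$

Minimality of $n$ and monotonicity of $t$ give $n/t(n)<12K+1\le109N$. Since $\log n=o(n/t(n))$, we have $n=2^{o(N)}$. The entries have $O(\log^2n)$ bits, so the matrix can be built in time $2^{o(N)}$. The assumed algorithm would decide the formula in time $2^{109\delta N+o(N)}$. For $\delta=c/110$ this contradicts rETH.

(ii) Take $g=1$ and $\Delta=\max\{4,|E|\}$, so that the entries are as stated. Choose an integer $n\ge\max\{2K^2,(12K)^{1/\epsilon}\}$ that is polynomial in $K$. Then $L\ge n/2\ge K^2\ge(\Delta+1)K$, and $L/(3K)\ge2n^{1-\epsilon}\ge1+t$. ■

### 4.3 Iterative Reassignment

Procedure 3 of [14] alternately assigns all rows, and then all columns, to the cluster with the strictly largest average. Ties leave a row or column unclustered. We consider the setting $t=0$ used for this procedure in the experiments of [14]. No amount of separation makes a single run reliable.

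**Proposition 2** *For infinitely many $n$ there is a nonnegative $n\times n$ matrix with $\sigma_2(A)=\infty$ on which one run of this procedure, started from a uniformly random assignment of columns to two clusters, reaches a consistent 2-biclustering with probability at most $2^{1-n/18}$.*

**Proof.** Let $U$ and $E$ be the vertices and edges of a cycle of odd length $4^g-1$, with one edge repeated. This instance cannot be split. Take $\Delta=4$, $z=1$ and $L=5K$. By (1), $n=6K\le18|U|$. Separating the isolated index from the rest gives $\sigma=\infty$. By Lemma 1(b), this is the only consistent 2-biclustering.

If both column clusters are nonempty, row $u\in U$ has average greater than $n^{2g}$ on the cluster containing column $u$, and at most $n^{2g}$ on the other. So row $u$ always joins column $u$, and conversely. The elements of $U$ therefore never change clusters. The run can succeed only if they all start together, which has probability $2^{1-|U|}$. ■

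### 4.4 Three or More Biclusters

For $r\geq3$ a much larger separation can be tolerated by the reduction. The idea is to encode colors in the *sizes* of the row clusters, and to exclude unwanted combinations of sizes by creating ties.

**Theorem 2** *For all fixed integers $r\ge3$ and $C\ge1$, it is $NP$-hard to distinguish $\sigma_r(A)\ge n^C$ from $\sigma_r(A)\le1$ for $m\times n$ matrices with $n\le m$ and polynomially bounded nonnegative integer entries.*

**Proof.** We reduce from **Graph 3-Colorability** [7] on a graph $G$ with at least one edge. Introduce the following *nodes*: the vertices of $G$, two anchors $z_1,z_2$, a node $w_{e,\alpha}$ for each edge $e$ and color $\alpha\in\{1,2,3\}$, and $r-3$ free nodes. Let $K$ be their total number.

For an integer $L>K$ to be chosen below, $z_1$ owns $L^3$ rows, $z_2$ owns $L$ rows, and every other node owns one row. Each node also owns one column, which has entry $M$ in the rows of that node and zeros elsewhere.

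A nonempty set of nodes has *type* 1 if it contains $z_1$, type 2 if it contains $z_2$ but not $z_1$, and type 3 otherwise. The number of rows owned by a set of type $\alpha$ belongs to $I_\alpha$, where

$$I_1=\{L^3+j,\ L^3+L+j:0\le j\le K\},\quad I_2=\{L,\dots,L+K\},\quad I_3=\{1,\dots,K\}.$$

With $(\nu_1,\nu_2,\nu_3)=(3,1,0)$, we have $I_\alpha\subseteq[L^{\nu_\alpha},KL^{\nu_\alpha}]$.

A *prohibition* $(x,y;\alpha,\beta)$ on distinct nodes $x,y$ consists of one test column for each $(f,f')\in I_\alpha\times I_\beta$. This column has entry $f$ in the first row of $x$, entry $f'$ in the first row of $y$, and zeros elsewhere. We include the following prohibitions.

- For all distinct non-free nodes $x,y$, include $(x,y;3,3)$.
- For each edge $e=\{x,y\}$ and color $\alpha$, let $\beta,\beta'$ be the other two colors and choose $h\in\{1,2\}\setminus\{\alpha\}$. Writing $w=w_{e,\alpha}$, include $(x,w;\alpha,\beta)$, $(y,w;\alpha,\beta')$ and $(z_h,w;h,\alpha)$.

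The number $n$ of columns is polynomial in $K$ and does not depend on $L$. Set $L=K^2n^C$ and $M=2KL^3n^{C+1}$. Then $m\ge n$. Test entries are at most $KL^3$. Hence, in every biclustering, a row's average on the cluster containing its node's column is at least $2n^C$ times its average on any other cluster.

Suppose first that $G$ has a proper coloring $\chi$. We may assume that it uses color 3. Put $\chi(z_h)=h$. In the notation above, put $\chi(w)=\beta'$ if $\chi(x)=\alpha$, and $\chi(w)=\beta$ otherwise. Then no prohibition $(x,y;\alpha,\beta)$ with $\alpha\neq\beta$ has $(\chi(x),\chi(y))=(\alpha,\beta)$.

Form one bicluster from each color class and one from each free node. The class of color $\alpha$ has type $\alpha$. Assign each test column to the bicluster on which its average is largest. It remains to check the ratios of the test columns.

Consider a column of $(x,y;\alpha,\beta)$. If $\chi(x)=\chi(y)$, its ratio is infinite. Otherwise, the quotient of its two nonzero averages is within a factor $K^2$ of

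$$L^{(\nu_\alpha-\nu_\beta)-(\nu_{\chi(x)}-\nu_{\chi(y)})}.$$

The six differences of distinct members of $\{3,1,0\}$ are distinct and nonzero, so the exponent is a nonzero integer. The ratio is therefore at least $L/K^2=n^C$, and $\sigma_r(A)\ge n^C$.

Conversely, take a consistent $r$-biclustering. Every row lies with its node's column, so the biclusters partition the nodes and have types. For a prohibition $(x,y;\alpha,\beta)$, the nodes $x,y$ cannot lie in different biclusters of types $\alpha,\beta$, respectively. If they did, the test column whose entries equal the sizes of these two row clusters would have average 1 on both and 0 elsewhere.

It follows that at most one bicluster of type 3 contains a non-free node. At most $r-3$ biclusters contain only free nodes. Since there are $r$ biclusters, types 1 and 2 both occur, so $z_h$ has type $h$. Thus $w_{e,\alpha}$ does not have type $\alpha$. If both endpoints of $e$ had type $\alpha$, the other two types would be excluded for $w_{e,\alpha}$ as well. Hence the types properly color $G$. ■

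## 5 A Matching Algorithm for Two Biclusters

We prove a more general statement, in which the output retains a prescribed part of the separation.

**Theorem 3** *There is a randomized algorithm that, given a nonnegative matrix $A$ and rationals $\gamma>1$ and $\tau\ge1$ with $\sigma_2(A)\ge\gamma\tau$, returns a 2-biclustering $\mathcal B$ with $\sigma(\mathcal B)>\tau$. Its expected running time is*

$$\exp\left(\frac{11\min\{m,n\}}{\gamma-1}\right)$$

*times a polynomial in the input length.*

The algorithm grows one bicluster, drawing new columns in proportion to the entries of a row whose condition still fails. If the promised bicluster has $s$ columns, the odds against each draw are at most $n/((\gamma-1)s)$, and there are at most $s$ draws. The size $s$ cancels, so no balance assumption is needed. A random initial set ensures that the growing bicluster does not attract rows or columns of the other one.

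### 5.1 Description

By transposing, assume $n\le m$. If $\gamma>n+1$, replace it by $n+1$; this changes the time bound by only a constant factor. Put

$$T=\gamma\tau,\qquad \eta=\frac1{\gamma-1}\ge\frac1n.$$

Fix a biclustering with $\sigma\ge T$. Write $s_k=|\mathcal S_k|$ and $f_k=|\mathcal F_k|$, and label the biclusters so that $f_1\ge m/2$. The algorithm guesses $s_1$ and $f_1$.

Let $p_i$ be row $i$ scaled to have sum one, with entries $p_{ij}$, and write $p_i(X)=\sum_{j\in X}p_{ij}$. Define $q_j$ in the same way for column $j$. The separation gives

$$p_i(\mathcal S_2)\le\frac{s_2}{Ts_1+s_2}\quad(i\in\mathcal F_1),\qquad p_i(\mathcal S_1)\le\theta:=\frac{s_1}{Ts_2+s_1}\quad(i\in\mathcal F_2), \tag{2}$$

and analogous inequalities for the columns. For a set $X$ of columns, define

$$Y(X)=\{i:p_i(X)>\theta\}.$$

This set increases with $X$. By (2), $X\subseteq\mathcal S_1$ implies $Y(X)\subseteq\mathcal F_1$.

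Put $\varphi=\eta n/s_2$ and $\psi=\eta m/f_2$. Call a column set $X$, or a row set $Y$, *large* if, respectively,

$$|X|>\frac{\varphi}{1+\varphi}s_1,\qquad |Y|>\frac{\psi}{1+\psi}f_1.$$

Writing a bar for the complement, these conditions are equivalent to

$$\gamma s_2|X|>s_1|\bar X|,\qquad \gamma f_2|Y|>f_1|\bar Y|. \tag{3}$$

A row or column is *violated* if its ratio in $((X,Y),(\bar X,\bar Y))$ is at most $\tau$.

**Procedure 1** */\* One trial for given $s_1,f_1$ \*/*

1. *Put each column $j$ into $X$ independently with probability $x_j/(1+x_j)$, where*
$$x_j=3\varphi+\min\{\psi,1\}\,\frac{s_1+s_2/T}{f_1}\sum_{i=1}^m p_{ij}.$$
2. *Set $Y:=Y(X)$. Abort if $X$ is not large, or if $\bar X$ or $\bar Y$ is empty.*
3. *If $Y$ is not large, draw $i\in\bar Y$ uniformly and go to 8.*
4. *If some row $i\in Y$ is violated, go to 8.*
5. *If some column $j\in X$ is violated, draw $i\in\bar Y$ with probability proportional to $a_{ij}$ and go to 8.*
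6. *If some column $j\in\bar X$ is violated, add it to $X$ and go to 2.*
7. *STOP. Return $((X,Y),(\bar X,\bar Y))$ if no row or column is violated, and abort otherwise.*
8. *Draw $j\in\bar X$ with probability proportional to $a_{ij}$, add it to $X$, and go to 2.*

The trial also aborts if a draw has total weight zero. A *round* is one pass starting at Step 2. Every round either ends the trial or adds a column, so a trial takes polynomial time. (Exact sampling from the rational distributions above takes expected polynomial time.)

**Algorithm 1**

1. *Choose $s_1\in\{1,\dots,n-1\}$ and $f_1\in\{1,\dots,m-1\}$ uniformly.*
2. *Call Procedure 1. If it aborts, go to 1; otherwise return its output.*

### 5.2 Analysis

Assume that the guesses are correct. Call the set $X$ produced in Step 1 a *good start* if $X\subseteq\mathcal S_1$, $X$ is large, and, in the case $\psi\le1$, $Y(X)$ is large as well.

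**Lemma 2** *Step 1 produces a good start with probability at least $\exp(-6\eta n)/(2n+3)^2$.*

**Proof.** By (2),

$$\sum_{i=1}^m p_i(\mathcal S_2)\le f_2+f_1\frac{s_2/T}{s_1+s_2/T}.$$

Using $f_1\ge m/2$ and $1/T\le\eta$, we obtain

$$\sum_{j\in\mathcal S_2}x_j\le3\eta n+\frac{\psi nf_2}{f_1}+\frac{s_2}T\le6\eta n.$$

Thus $X\subseteq\mathcal S_1$ with probability $\prod_{j\in\mathcal S_2}(1+x_j)^{-1}\ge\exp(-6\eta n)$. Condition on this event. The choices within $\mathcal S_1$ are unaffected.

The expectation of $|\mathcal S_1\setminus X|$ is at most $s_1/(1+3\varphi)$. If $X$ is not large, then $|\mathcal S_1\setminus X|\ge s_1/(1+\varphi)$. Markov's inequality gives

$$\Pr(X\text{ is large})\ge\frac{2\varphi}{1+3\varphi}\ge\frac{\varphi}{2+3\varphi}. \tag{4}$$

Now suppose $\psi\le1$. For $i\in\mathcal F_1$, let $\pi_i$ be the distribution $p_i$ conditioned on $\mathcal S_1$. Let $\mu$ be the average of these $f_1$ distributions. By (2), $p_i(\mathcal S_1)\ge s_1/(s_1+s_2/T)$ for $i\in\mathcal F_1$. Hence $x_j\ge3\varphi+\psi s_1\mu_j$ for $j\in\mathcal S_1$. By concavity,

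$$\mathbb E\,\mu(\mathcal S_1\setminus X)\le\sum_{j\in\mathcal S_1}\frac{\mu_j}{1+3\varphi+\psi s_1\mu_j}\le\frac1{1+3\varphi+\psi}.$$

On the other hand, every $i\in\mathcal F_1\setminus Y(X)$ satisfies

$$\pi_i(X)\le\theta\,\frac{s_1+s_2/T}{s_1}=\frac{s_1+s_2/T}{Ts_2+s_1}\le\frac n{\gamma s_2+s_1}=\frac\varphi{1+\varphi}.$$

If $Y(X)$ is not large, there are at least $f_1/(1+\psi)$ such rows, and so

$$\mu(\mathcal S_1\setminus X)\ge\frac1{(1+\varphi)(1+\psi)}\ge\frac1{1+2\varphi+\psi}.$$

A second application of Markov's inequality gives

$$\Pr(Y(X)\text{ is large})\ge\frac\varphi{1+3\varphi+\psi}\ge\frac\varphi{2+3\varphi}. \tag{5}$$

Since $\varphi\ge\eta\ge1/n$, the bounds (4) and (5) are at least $1/(2n+3)$. Both events are increasing in $X$. Harris's inequality [9] states that, under a product measure on subsets of a finite set, two increasing events occur together with probability at least the product of their probabilities. The lemma follows. ■

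The next lemma shows that the deterministic steps make no mistakes.

**Lemma 3** *Let $X\subseteq\mathcal S_1$, and suppose that $X$ and $Y=Y(X)$ are large. Then no row of $\bar Y$ and no column of $\mathcal S_2$ is violated.*

**Proof.** If $i\in\bar Y$, then $p_i(X)\le\theta$, and so $p_i(X)\le p_i(\bar X)s_1/(Ts_2)$ with $p_i(\bar X)>0$. By (3),

$$\tau\frac{p_i(X)}{|X|}\le\frac{s_1\,p_i(\bar X)}{\gamma s_2|X|}<\frac{p_i(\bar X)}{|\bar X|}.$$

If $j\in\mathcal S_2$, then $Y\subseteq\mathcal F_1$ gives

$$q_j(Y)\le q_j(\mathcal F_1)\le\frac{f_1}{Tf_2}q_j(\mathcal F_2)\le\frac{f_1}{Tf_2}q_j(\bar Y).$$

The same calculation applies, using the second inequality in (3). ■

**Lemma 4** *Given a good start, Procedure 1 returns a biclustering with probability at least $\exp(-5\eta n)$.*

**Proof.** Consider a round in which $X$ contains the good start and $X\subseteq\mathcal S_1$. Then $Y\subseteq\mathcal F_1$, and Step 2 does not abort. By Lemma 3, Step 6 can only add a column of $\mathcal S_1$, and Step 7 cannot abort. It remains to examine the three random draws.

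*Step 8.* Suppose it is reached with $i\in\mathcal F_1$. We claim that

$$p_i(\bar X)\ge\frac{s_2}{\tau s_1+s_2}. \tag{6}$$

If $i\in Y$ is violated, then $p_i(X)\le\tau p_i(\bar X)|X|/|\bar X|\le\tau p_i(\bar X)s_1/s_2$, which gives (6). If $i\notin Y$, then $p_i(X)\le\theta\le s_1/n$, which also gives (6).

By (2) and (6), the drawn column lies in $\mathcal S_2$ with probability at most $(\tau s_1+s_2)/(Ts_1+s_2)$. It therefore lies in $\mathcal S_1$ with probability at least

$$\left(1+\frac{\tau s_1+s_2}{(T-\tau)s_1}\right)^{-1}\ge\left(1+\frac{\eta n}{s_1}\right)^{-1}.$$

*Step 5.* Here $j\in X\subseteq\mathcal S_1$ is violated. The argument for a violated row, transposed, shows that the draw has positive total weight. It also shows that the drawn row lies in $\mathcal F_1$ with probability at least $(1+\eta m/f_1)^{-1}\ge(1+2\eta)^{-1}$.

*Step 3.* After a good start, this draw occurs only if $\psi>1$. Since $Y$ is not large, $|\mathcal F_1\setminus Y|\ge f_1/(1+\psi)$. The odds against drawing a row of $\mathcal F_1$ are at most

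$$\frac{f_2(1+\psi)}{f_1}\le\frac{2\psi f_2}{f_1}=\frac{2\eta m}{f_1}\le4\eta.$$

A round makes at most one row draw and one column draw. Conditionally on the past, it therefore returns a biclustering or adds a column of $\mathcal S_1$ with probability at least

$$\rho=(1+4\eta)^{-1}(1+\eta n/s_1)^{-1}.$$

The initial set is nonempty, so fewer than $s_1$ columns of $\mathcal S_1$ can be added. The trial thus succeeds with probability at least $\rho^{s_1}\ge\exp(-4\eta s_1-\eta n)\ge\exp(-5\eta n)$. ■

**Proof of Theorem 3.** Every output is verified in Step 7. The guesses are correct with probability at least $1/(mn)$. By Lemmas 2 and 4, the expected number of trials is at most $mn(2n+3)^2\exp(11\eta n)$. ■

Taking $\tau=1$ and $\gamma=1+t$, and comparing with Theorem 1(i), we obtain the threshold.

**Corollary 1** *Consider nonnegative $n\times n$ matrices with $\sigma_2(A)\ge1+t(n)$. If $t(n)=\Omega(n/\log n)$, a consistent 2-biclustering can be found in expected polynomial time. Under rETH, this is impossible for every $t(n)=o(n/\log n)$ satisfying the conditions of Theorem 1(i).*

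## 6 Concluding Remarks

For two biclusters in a nonnegative square matrix without outliers, separation $t$ reduces the exponent of exhaustive search from $n$ to $O(n/t)$. Under rETH, it can do no better in the worst case until the running time becomes polynomial. In particular, for any fixed $t$, no formulation or heuristic that is guaranteed to find a consistent biclustering of all the data can run in subexponential time, even when the model of [14] has a solution that clusters every sample and feature.

Several questions remain. Our hard instances use entries of very different magnitudes, so the threshold for 0–1 data may be lower. For fixed $r\ge3$, Theorem 1(ii) and Proposition 1 place the threshold for square matrices between $n^{1-\epsilon}$ and $n^2$, assuming $P\ne NP$. We also do not know whether Algorithm 1 can be derandomized with the same order of exponent, or extended to data with outliers.
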